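# The extent distributions of convex bodies in $n$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume of a body can be estimated from its extents, the distances from an origin to its boundary in random directions. For a convex body of large dimension $n$, the estimate is often decided by extents that are exponentially rare. We ask which distributions of these extents convexity permits. At the exponential scale, and for all extents up to those that carry the volume, they are exactly the distributions of convex bodies of revolution. In every dimension, a convex body containing the origin is matched by a convex body of revolution that has the same volume in every ball about the origin, up to a factor polynomial in $n$. The proof attaches a plane region to each body and establishes a Brunn–Minkowski inclusion for these regions, through an entropy bound on the second variation of Gaussian measure. For symmetric bodies a similar bound strengthens the Gaussian B-theorem, and round cylinders attain it in the limit.

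## 1. Introduction

A body that is star-shaped about the origin has volume $v_n\mathbb E[R^n]$, where $R$ is its extent in a uniformly random direction and $v_n$ is the volume of the unit ball. Sampling this expectation was proposed by Fok and Crevier [9], and analysed by Arun and Venkatapathi [2] as the $n$-sphere Monte Carlo (NSMC) method. The latter authors classify bodies by the distribution of $R$. They prove that $O(n)$ samples suffice when $R$ has a fixed density, bounded above and below on an interval. They also observe that the extent distributions of familiar convex bodies change with $n$ and grow tails, which erode the advantage of the method. This raises the question of which tails a convex body can have. Star-shaped bodies are essentially unrestricted, since any prescribed extents can be arranged monotonically about an axis, and their moment sequences were characterized in [1]. That arrangement is the spherical cap symmetrization, and it does not preserve convexity.

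Several restrictions on convex bodies are known. By the Brunn–Minkowski inequality, the $n$th root of the volume inside a ball is concave in the radius. The Gaussian measures of the dilates of a body carry the same information as the law of $R$. They are restricted by Ehrhard's inequality [7] and, for symmetric bodies, by the B-theorem of Cordero-Erausquin, Fradelizi and Maurey [6]. Dimension-dependent concavity of Gaussian measure was proved by Kolesnikov and Livshyts [10] for bodies containing the origin, and Yang [14] recently found the best exponent. The symmetric case is due to Eskenazis and Moschidis [8], with refinements by Livshyts [12] that are exact for round cylinders. We know of no earlier sufficient condition to match these necessary ones. The conditions of Brunn–Minkowski and Ehrhard are not sufficient, even together (Section 6.3).

Here we find the necessary and sufficient condition at the exponential scale. In effect, cap symmetrization does preserve convexity in the limit of large $n$, out to the radius that encloses the volume. We work in the second variation framework of Kolesnikov and Milman [11], as do [8, 10, 12]. The new ingredient is a bound in terms of entropy. It involves only the Gaussian measure of the body and its derivative under dilation, so it can be integrated to a global comparison. For symmetric bodies we obtain a stronger necessary condition, but not a characterization. We do not characterize the exact laws in a fixed dimension, or the extents beyond those that carry the volume. The convexity can fail in that further range (Section 6.4).

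## 2. Frequently used terms and symbols

**$B$, $v_n$** are the unit ball of $\mathbb R^n$ and its volume, with $n\ge2$. The volume of a set $K$ is written $|K|$.

**body** A compact convex set with nonempty interior that contains the origin, possibly on its boundary. A body is *smooth* if the origin is interior and the boundary is $C^\infty$ with positive definite second fundamental form $\mathrm{II}$. Every body is a Hausdorff limit of smooth bodies containing it, which can be taken symmetric if it is symmetric [13, Section 3.4].

**extent** The random variable $R=\max\{r:r\hat s\in K\}$, with $\hat s$ uniform on the unit sphere.

**profile** The truncated moment
$$F_K(r)=\big(\mathbb E[\min(R,r)^n]\big)^{1/n}=\big(|K\cap rB|/v_n\big)^{1/n}.$$
It determines the law of $R$, and it is concave by the Brunn–Minkowski inequality.

**outline** A concave nondecreasing function $g:(0,\infty)\to(0,\infty)$. We put $g(0)=g(0+)$.

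**height function** For an outline $g$,
$$H_g(r)=\sup_{0<t<r}\min\big\{g(t),\sqrt{r^2-t^2}\big\}.$$
On $0<y<r$, the continuous strictly decreasing function
$$y\mapsto g\big(\sqrt{r^2-y^2}\big)-y\tag{2.1}$$
is positive for $y<H_g(r)$ and negative for $y>H_g(r)$.

**$\gamma$, $\Lambda$, $\psi$** Here $\gamma$ is the standard Gaussian measure on $\mathbb R^n$, and
$$\Lambda(K)=\frac1n\log\gamma(\sqrt n\,K),\qquad \psi(t,y)=\log y+\frac{1-t^2-y^2}{2}.$$
For $p=(t,y)$ and $a>0$, a change of variables gives
$$\Lambda(aK)-\psi(ap)=\frac1n\log\left[\Big(\frac n{2\pi e}\Big)^{n/2}\int_Ke^{-na^2|x|^2/2}\,dx\right]-\log y+\frac{a^2|p|^2}2.\tag{2.2}$$

## 3. Extents of convex bodies

### 3.1. Problem statement

Determine the functions $F:(0,\infty)\to(0,\infty)$ that are pointwise limits of the profiles of bodies $K_n\subset\mathbb R^n$.

This is a question about the tails of the extents. For $r'>r$ we have
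$$r^n\,\mathbb P(R>r)\le F_K(r)^n,\qquad F_K(r')^n-F_K(r)^n\le r'^n\,\mathbb P(R>r).$$
If $F(r)<\sup F$, concavity gives $F(r')>F(r)$. Letting $n\to\infty$ and then $r'\downarrow r$, we obtain
$$\mathbb P(R>r)^{1/n}\to F(r)/r .$$

### 3.2. Solution

Consider first the body of revolution with outline $g$ and length $T$,
$$L=\{(t,x')\in[0,T]\times\mathbb R^{n-1}:|x'|\le g(t)\}.$$
For $r\le T$, the sections of $L\cap rB$ have radius $\min\{g(t),\sqrt{r^2-t^2}\}$. This is a nonnegative concave function on $[0,r]$ with maximum $H_g(r)$, so
$$\frac rn\,H_g(r)^{n-1}\le\frac{|L\cap rB|}{v_{n-1}}\le r\,H_g(r)^{n-1}.\tag{3.1}$$
Taking $T=n$ shows that every height function is a limiting profile. Adding a sufficiently small ball to $L$ makes the origin interior without changing the limit. The balls $nB$ give the further limit $F(r)\equiv r$. Our main result is that there are no others.

**Theorem 3.1.** *For every body $K\subset\mathbb R^n$ there is an outline $g_K$ such that*
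$$\tfrac12H_{g_K}(r)^n\le\mathbb E[\min(R,r)^n]\le2\sqrt n\,H_{g_K}(r)^n\qquad\text{for all }r>0.\tag{3.2}$$
*A positive function $F$ is a pointwise limit of profiles of bodies $K_n\subset\mathbb R^n$ if and only if $F=H_g$ for some outline $g$, or $F(r)\equiv r$.*

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. For every body $K\subset\mathbb R^n$ there is a body $L\subset\mathbb R^n$, rotationally symmetric about a line through the origin, such that*
$$\frac cn\,|K\cap rB|\le|L\cap rB|\le Cn^3\,|K\cap rB|\qquad\text{for all }r>0.$$

The outline $g_K$ is explicit. Its graph is the upper boundary of the plane region
$$D_K=\{p\in(0,\infty)^2:\psi(ap)\le\Lambda(aK)\ \text{for all }a>0\},$$
which we call the *meridian* of $K$. To see the motivation, take a thin ring of radius $y$ at position $t$ along an axis. After dilation by $\sqrt n$, its Gaussian measure is about $e^{n\psi(t,y)}$. The meridian collects the rings that, by this measure, weigh no more than $K$ at every scale.

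Two consequences are immediate.

1. The bounds of Theorem 3.2 hold for the integrals over $K$ and $L$ of any nonnegative nonincreasing function of $|x|$. These include the Gaussian measures of all dilates, and the moments $\mathbb E[R^q]=\frac q{nv_n}\int_K|x|^{q-n}dx$ for $0<q\le n$.

2. Where a limiting profile satisfies $F(r)<r$, the point $(\sqrt{r^2-F^2},F)$ traces a concave curve. If $F$ is twice differentiable there with $F'>0$, this reads
$$F''\le-\frac{F'\,(F-rF')^2}{r\,(r^2-F^2)}.\tag{3.3}$$
The Brunn–Minkowski inequality gives only $F''\le0$.

Theorem 3.1 is proved in Section 4, and Theorem 3.2 in Appendix A.

## 4. Analysis

We first show that the meridian reproduces the profile. We then prove an infinitesimal inequality for Gaussian measure, and use it to show that the meridian is convex.

### 4.1. Recovery of the profile from the meridian

Define
$$G_K(r)^n=\Big(\frac n{2\pi e}\Big)^{n/2}\inf_{\beta>0}\int_Ke^{\beta(r^2-|x|^2)/2}\,dx.\tag{4.1}$$
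By (2.2),
$$D_K=\big\{(t,y)\in(0,\infty)^2:y\le G_K\big(\sqrt{t^2+y^2}\big)\big\}.\tag{4.2}$$
The function $G_K$ is nondecreasing and bounded. Taking $\beta=n/r^2$ and extending the integral to $\mathbb R^n$ shows that $G_K(r)<r$.

**Lemma 4.1.** *For all $r>0$, $\ \frac12G_K(r)^n\le F_K(r)^n\le2\sqrt n\,G_K(r)^n$.*

*Proof.* Put $V(r)=|K\cap rB|$, and let $I$ be the infimum in (4.1). Clearly $I\ge V(r)$.

Let $b$ be the right derivative of $\log V$ at $r$. Since $V^{1/n}$ is concave and nondecreasing, we have $0\le b\le n/r$ and $V(\rho)\le V(r)e^{b(\rho-r)}$ for all $\rho$. If $b=0$, then $I\le|K|=V(r)$. Otherwise take $\beta=b/r$ to get
$$I\le\int_0^\infty V(\rho)\,\beta\rho\,e^{\beta(r^2-\rho^2)/2}d\rho\le V(r)\int_0^\infty\beta\rho\,e^{-\beta(\rho-r)^2/2}d\rho\le\big(1+\sqrt{2\pi n}\big)V(r).$$
The last step uses $\rho\le(\rho-r)_++r$ and $\beta r^2\le n$. By Stirling's formula, $v_n(n/2\pi e)^{n/2}$ lies between $e^{-1/(6n)}/\sqrt{\pi n}$ and $1/\sqrt{\pi n}$. Both claims follow for $n\ge2$. ∎

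### 4.2. An entropy bound on the second variation

For a body $K$, let $X$ be a standard Gaussian vector conditioned to lie in $\Omega=\sqrt n\,K$. In this subsection and in Section 5, $\mathbb E$ denotes expectation with respect to $X$. With $h$ denoting differential entropy, define the second moment and the entropy power
$$m=\frac1n\mathbb E|X|^2,\qquad P=\frac{e^{2h(X)/n}}{2\pi e}.$$
Direct computation gives
$$\Lambda(K)=\tfrac12(\log P+1-m),\qquad \frac d{da}\Lambda(aK)\Big|_{a=1}=1-m.\tag{4.3}$$

We use two elementary facts. The Gaussian is the unique maximizer of entropy at a given second moment, so a bounded random vector $Y$ with a density satisfies
$$\frac1n\mathbb E|Y|^2>\frac{e^{2h(Y)/n}}{2\pi e}.\tag{4.4}$$
Also, if $S$ is symmetric positive definite and $W$ is skew-symmetric, then
$$\det(S+W)=\det S\,\det\big(I+S^{-1/2}WS^{-1/2}\big)\ge\det S.\tag{4.5}$$

Now let $K$ be smooth. Write $\nu$ for the outer normal of $\Omega$, and $\mathcal L=\Delta-x\cdot\nabla$. Let $w:\Omega\to\mathbb R^n$ be the unique solution, smooth up to the boundary, of the componentwise Neumann problem
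$$w-\mathcal Lw=x\ \text{ in }\Omega,\qquad\partial_\nu w=0\ \text{ on }\partial\Omega.$$
Give smooth vector fields the inner product $\langle\xi,\eta\rangle=\mathbb E[\xi\cdot\eta+\nabla\xi:\nabla\eta]$, with norm $\|\cdot\|$. Integration by parts gives $\langle w,\xi\rangle=\mathbb E[x\cdot\xi]$. Hence the field $\zeta=x-2w$ satisfies
$$\langle\zeta,\xi\rangle=\mathbb E[\operatorname{div}\xi-x\cdot\xi]\qquad\text{for every }\xi.\tag{4.6}$$
Put $Q=\|\zeta\|^2/n$. This is positive, because $\partial_\nu\zeta=\nu$.

**Lemma 4.2.** *Let the support function of $K_\varepsilon$ be that of $K$ plus $\varepsilon f$, with $f$ smooth on the sphere. Then the derivatives of $\Lambda(K_\varepsilon)$ at $\varepsilon=0$ satisfy*
$$\Lambda''\le-(\Lambda')^2/Q.$$

*Proof.* Put $\varphi=\sqrt n\,f\circ\nu$ and $\mathcal H=\operatorname{tr}\mathrm{II}-x\cdot\nu$ on $\partial\Omega$. Let $\nabla_\partial$ be the tangential gradient, and let all integrals carry the Gaussian density. We use the following variation formulas and Reilly identity from [11]; see also [10]. The function $M(\varepsilon)=\gamma(\sqrt nK_\varepsilon)$ has
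$$M'(0)=\int_{\partial\Omega}\varphi,\qquad M''(0)=\int_{\partial\Omega}\big(\mathcal H\varphi^2-\mathrm{II}^{-1}(\nabla_\partial\varphi,\nabla_\partial\varphi)\big).$$
Every smooth $u$ with $\partial_\nu u=\varphi$ satisfies
$$\int_\Omega\big((\mathcal Lu)^2-|\nabla^2u|^2-|\nabla u|^2\big)=\int_{\partial\Omega}\big(\mathcal H\varphi^2-2\nabla_\partial u\cdot\nabla_\partial\varphi+\mathrm{II}(\nabla_\partial u,\nabla_\partial u)\big).$$
Completing the square shows that the right side is at least $M''(0)$.

Choose $u$ with $\partial_\nu u=\varphi$ and with $\mathcal Lu$ equal to the constant $M'(0)/M(0)=n\Lambda'$. This constant is the one for which the Neumann problem is solvable. We obtain $n\Lambda''\le-\|\nabla u\|^2$. On the other hand, (4.6) gives $n\Lambda'=\langle\zeta,\nabla u\rangle$, so $n(\Lambda')^2\le Q\|\nabla u\|^2$. ∎

The next lemma is a gradient estimate of the usual Bakry–Émery type [3].

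**Lemma 4.3.** *The operator norm of $\nabla w$ is at most $1/2$ throughout $\Omega$.*

*Proof.* Fix a unit vector $e$, and let $u=e\cdot w$. Then $\mathcal Lu=u-e\cdot x$, and Bochner's formula gives
$$\tfrac12\mathcal L|\nabla u|^2=|\nabla^2u|^2+2|\nabla u|^2-e\cdot\nabla u.$$
The Neumann condition gives $\partial_\nu|\nabla u|^2=-2\,\mathrm{II}(\nabla u,\nabla u)$, which is negative unless $\nabla u=0$. A positive maximum of $|\nabla u|^2$ is therefore interior. At that point $2|\nabla u|^2\le e\cdot\nabla u\le|\nabla u|$. ∎

The constant $1/2$ is exactly what the following argument needs.

**Lemma 4.4.** *For every smooth body,*
$$Q<m+1-\frac{4P}{1+P}.$$

*Proof.* Put
$$s=\frac1n\mathbb E\big[|x-w|^2+|\nabla w|^2\big].$$
Since $\|w\|^2=\mathbb E[x\cdot w]$, we have $ns=nm-\|w\|^2$. Also $\|x\|^2=n(m+1)$ and $\langle w,x\rangle=nm$. Expanding $\|x-2w\|^2$ gives
$$Q=m+1-4s.\tag{4.7}$$
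It remains to show that $s>P/(1+P)$.

Let $a_1,\dots,a_n\in[-\frac12,\frac12]$ be the eigenvalues of the symmetric part of $\nabla w$, and put $\bar\eta=\frac1n\mathbb E\sum_i\log(1-a_i)$. By Lemma 4.3 and the convexity of $\Omega$, the map $x\mapsto x-w(x)$ is injective. By (4.5), its Jacobian determinant is at least $\prod_i(1-a_i)$. Thus $Y=X-w(X)$ has $h(Y)\ge h(X)+n\bar\eta$, and (4.4) gives
$$\frac1n\mathbb E|x-w|^2>Pe^{2\bar\eta}.$$
The function $\eta\mapsto(1-e^\eta)^2$ is convex on $[-\log2,\infty)$, and this interval contains every $\log(1-a_i)$. By Jensen's inequality,
$$\frac1n\mathbb E|\nabla w|^2\ge\frac1n\mathbb E\sum_ia_i^2\ge(1-e^{\bar\eta})^2.$$
Therefore $s>\min_z\{Pz^2+(1-z)^2\}=P/(1+P)$. ∎

For comparison, replacing $s$ by $0$ in (4.7) gives the bound behind the theorem of [10]. Replacing it by $\frac12+\frac14\log P$ gives $Q\le-2\Lambda$, and hence the convexity of $\sqrt{-\Lambda}$. This is the form that Ehrhard's inequality takes at the exponential scale. Both substitutes are strictly smaller than $P/(1+P)$ for $0<P<1$.

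### 4.3. Convexity of the meridian

By its definition, $D_K$ is closed in $(0,\infty)^2$, increases with $K$, and satisfies $D_{aK}=aD_K$. By (4.2), a point of $D_K$ remains in $D_K$ when $t$ is increased. Since $aK\subset K$ for $a<1$, it also remains there when it is contracted towards the origin. Combining the two operations, it remains there when $y$ is decreased.

**Theorem 4.5.** *For any two bodies $K_0,K_1\subset\mathbb R^n$,*
$$D_{K_0}+D_{K_1}\subset D_{K_0+K_1}.$$
*In particular, every meridian is convex.*

*Proof.* By approximation from outside, we may assume that both bodies are smooth. Let $p_i=(t_i,y_i)\in D_{K_i}$. By increasing $t_1$ slightly and passing to a limit afterwards, we may assume that $p_0$ and $p_1$ are linearly independent.

For $\theta\in[0,1]$ put $K_\theta=(1-\theta)K_0+\theta K_1$, and define $t_\theta$ and $y_\theta$ in the same way. For $0<\kappa\le1$ let
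$$\Theta_\kappa(\theta,a)=\Lambda(aK_\theta)-\psi(at_\theta,a\kappa y_\theta).$$
It suffices to prove that $\Theta_1\ge0$.

By (2.2), $\Theta_\kappa$ extends continuously to $a=0$. All the $K_\theta$ contain a fixed ball about the origin, so (2.2) also gives
$$\Theta_\kappa(\theta,a)\ge-C_0-\log(1+a)-\log\kappa+\tfrac12a^2\min(t_0,t_1)^2,$$
with $C_0$ independent of $\theta,a,\kappa$. Hence the minimum of $\Theta_\kappa$ over $[0,1]\times[0,\infty)$ is attained, is continuous in $\kappa$, and is positive for small $\kappa$. Suppose it is negative for $\kappa=1$. Then it is zero for some $\kappa<1$, which we fix.

This zero is not attained on the boundary. Letting $a\to0$ in the definition of $D_{K_i}$ gives $y_i\le(n/2\pi e)^{1/2}|K_i|^{1/n}$. The Brunn–Minkowski inequality then gives $\Theta_\kappa(\theta,0)\ge-\log\kappa>0$. For $i\in\{0,1\}$ and $a>0$,
$$\psi(at_i,a\kappa y_i)<\psi(a\kappa p_i)\le\Lambda(a\kappa K_i)\le\Lambda(aK_i),$$
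so $\Theta_\kappa(i,a)>0$.

At an interior zero, write $K=aK_\theta$ and $p=(t,y)=(at_\theta,a\kappa y_\theta)$. The equations $\partial_a\Theta_\kappa=0$ and $\Theta_\kappa=0$, together with (4.3), show that this body has
$$m=t^2+y^2,\qquad P=y^2.$$
Both $p$ and the support function of $K$ are linear in the coordinates $(a(1-\theta),a\theta)$. By linear independence, we can move along a straight line in these coordinates so that $p$ has velocity
$$\Big(-t,\ \frac{y(1-y^2)}{1+y^2}\Big).$$
At the starting point of this line, $\psi'=Q_*$ and $\psi''=-Q_*$, where
$$Q_*=t^2+\frac{(1-y^2)^2}{1+y^2}=m+1-\frac{4P}{1+P}.$$
At a minimum we must have $\Lambda'=Q_*$ and $\Lambda''\ge-Q_*$. But Lemmas 4.2 and 4.4 give $\Lambda''\le-Q_*^2/Q<-Q_*$. This contradiction proves the inclusion.

Applying it to $(1-\theta)K$ and $\theta K$ gives $(1-\theta)D_K+\theta D_K\subset D_K$. ∎

*Proof of Theorem 3.1.* Put $g_K(t)=\max\{y:(t,y)\in D_K\}$. This is finite and positive, because $G_K$ is positive, nondecreasing and bounded. It is nondecreasing, and Theorem 4.5 makes it concave. For $0<y<r$, (4.2) shows that $y\le G_K(r)$ exactly when $y\le g_K(\sqrt{r^2-y^2})$. Thus $G_K=H_{g_K}$, and Lemma 4.1 gives (3.2).

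Now suppose $F_{K_n}\to F$, and write $g_n=g_{K_n}$. By (3.2), $H_{g_n}\to F$. By Helly's selection theorem, a subsequence of the $g_n$ converges pointwise in $[0,\infty]$ to some $g$. Since
$$\min(1,t)\le g_n(t)/g_n(1)\le\max(1,t),$$
this limit is an outline, or identically $\infty$, or identically $0$. By the sign of (2.1), $H_{g_n}(r)$ tends to $H_g(r)$, $r$ or $0$ in the respective cases. The last case is excluded because $F>0$. The converse was shown after (3.1). ∎

The outline also describes the output of NSMC for a given budget. Let $V_N=\frac{v_n}N\sum_{i=1}^NR_i^n$ be the estimate from $N$ independent extents. The truncation below is standard in importance sampling [5].

**Corollary 4.6.** *Let $F_{K_n}\to H_g$ and $0<\phi<\pi/2$. Suppose that $g(t)-t\tan\phi$ is positive for $t<t_\phi$ and negative for $t>t_\phi$, where $t_\phi>0$. If $N=\lceil(\sin\phi)^{-n}\rceil$, then*
$$(V_N/v_n)^{1/n}\to g(t_\phi)\quad\text{in probability.}$$

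*Proof.* Put $r_\phi=t_\phi/\cos\phi$, and let $A_r$ be the sample mean of $\min(R_i,r)^n$.

If $r<r_\phi$, then $H_g(r)>r\sin\phi$ by (2.1). The relative variance of $A_r$ is at most $r^n/(NF_{K_n}(r)^n)$, which tends to zero. Hence $V_N/v_n\ge A_r\ge(r\sin\phi)^n$ with probability tending to one.

If $r>r_\phi$, then $H_g(r)<r\sin\phi$, so $N\,\mathbb P(R>r)\to0$. By Markov's inequality, $V_N/v_n=A_r\le(r\sin\phi)^n$ with probability tending to one. Let $r\to r_\phi$ from both sides. ∎

The estimated volume radius is therefore the height at which a ray leaves a convex plane region, and a larger budget lowers the ray.

## 5. Extents of symmetric bodies

### 5.1. Problem statement

Given that $K=-K$, find the further restriction that symmetry places on the profile.

### 5.2. Solution

The model bodies are now the round cylinders
$$Z=\{x\in nB:x_1^2+\dots+x_k^2\le\alpha\varrho^2\},\qquad k=\lfloor\alpha n\rfloor,\quad0<\alpha<1,\quad\varrho>0.$$
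Put $\chi(\lambda)=\frac12(\log\lambda+1-\lambda)$ for $\lambda\le1$, and $\chi(\lambda)=0$ for $\lambda\ge1$. The lower tail of the chi-squared distribution gives $\Lambda(aZ)\to\alpha\chi(a^2\varrho^2)$ as $n\to\infty$.

A symmetric body has $0<P<m<1$, by (4.3) and (4.4). The function
$$\omega(\lambda)=\frac{-\log\lambda}{1-\lambda}$$
decreases from $\infty$ to $1$ on $(0,1)$, with negative derivative. Since $-\log P/(1-m)>\omega(m)$, there are unique $\alpha,\lambda\in(0,1)$ with
$$1-m=\alpha(1-\lambda),\qquad P=\lambda^\alpha.\tag{5.1}$$
They depend smoothly on $(m,P)$, and (4.3) gives $\Lambda(K)=\alpha\chi(\lambda)$. As in [6, 8], symmetry will enter through the Poincaré inequality for odd functions.

**Lemma 5.1.** *For a smooth symmetric body,*
$$Q\le(1-m)\frac{1-\lambda}{1+\lambda}.$$

*Proof.* Put $d=1-m$, $b=Q/d$ and $\sigma=\frac1n\mathbb E|\nabla\zeta|^2$, and note that $\sigma<Q$. Taking $\xi=x$ and $\xi=\zeta$ in (4.6) gives
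$$\tau:=\frac1n\mathbb E\operatorname{div}\zeta=\frac{d+Q}2,\qquad\frac1n\mathbb E[x\cdot\zeta]=\frac{d-Q}2.$$
A standard Gaussian conditioned on a convex set satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ [4]. So the form $\frac1n\mathbb E[\nabla\xi:\nabla\eta-\xi\cdot\eta]$ is positive semidefinite on odd fields. Both $x$ and $\zeta$ are odd, and the Cauchy–Schwarz inequality for this form reads $Q^2\le d(2\sigma-Q)$. It follows that
$$b<1,\qquad\sigma\ge\tau b.$$

Put $\lambda_*=(1-b)/(1+b)$, and choose $c>0$ with $(1+cb)^2=1/\lambda_*$. Let $pz-qz^2$ be the quadratic that agrees with $2\log(1+cz)$ at $z=0$, and to first order at $z=b$. On $z\ge0$ this logarithm has second derivative in $[-2c^2,0)$ and positive third derivative. The Hermite interpolation formula therefore gives
$$0<q\le c^2,\qquad 2\log(1+cz)\ge pz-qz^2\quad(z\ge0).$$

By Lemma 4.3, the symmetric part of $\nabla\zeta$ is positive semidefinite. Hence $x\mapsto x+c\zeta(x)$ is injective, and (4.5) gives
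$$\frac2n\mathbb E\log\det(I+c\nabla\zeta)\ge p\tau-q\sigma.$$
Apply (4.4) to $Y=X+c\zeta(X)$, and use $\log z\le z-1$. This yields
$$\log P\le-p\tau+q\sigma+\big[-d+c(d-Q)+c^2(Q-\sigma)\big].$$
The right side is nonincreasing in $\sigma$, so we may substitute $\sigma=\tau b$. The bracket becomes
$$d\Big[-1+\frac{1-b}{2b}\big((1+cb)^2-1\big)\Big]=0.$$
The remaining terms become $-\frac\tau b\cdot2\log(1+cb)=-d\,\omega(\lambda_*)$.

By (5.1), $\log P=-d\,\omega(\lambda)$. Thus $\lambda\le\lambda_*$, which is equivalent to $b\le(1-\lambda)/(1+\lambda)$. ∎

**Theorem 5.2.** *Let $K$ be a symmetric body, with $\alpha,\lambda$ given by (5.1). Then*
$$\Lambda(aK)\le\alpha\chi(\lambda a^2)\qquad\text{for all }a>0,$$
*with equality at $a=1$.*

*Proof.* By continuity we may assume that $K$ is smooth. Let $\alpha,\lambda$ and $d=1-m$ now denote the parameters of $e^\theta K$, and let dots denote derivatives in $\theta$. Put $\delta=\dot\lambda/\lambda-2$. We have $\Lambda=\alpha\chi(\lambda)$ and $\dot\Lambda=d=\alpha(1-\lambda)$. Differentiating these identities gives
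$$\alpha\delta=\dot\alpha\,(\omega(\lambda)-1),\qquad\dot d+2\alpha\lambda=\dot\alpha\,(1-\lambda\omega(\lambda)).$$
Lemma 4.2, applied to dilations, and Lemma 5.1 give
$$\dot d-d\le-d^2/Q\le-\alpha(1+\lambda),$$
that is, $\dot d+2\alpha\lambda\le0$. Since $\lambda\omega(\lambda)<1$, we conclude that $\dot\alpha\le0$.

Fix $a$, and put $\lambda_a=a^2e^{-2\theta}\lambda$ and $U(\theta)=\alpha\chi(\lambda_a)$. Where $\lambda_a\ge1$ we have $\dot U=0$. Elsewhere
$$\dot U=\tfrac12\dot\alpha\,(1-\lambda_a)\big(\omega(\lambda)-\omega(\lambda_a)\big).$$
So $U$ is nonincreasing for $\theta<\log a$ and nondecreasing for $\theta>\log a$. Hence $U(0)\ge U(\log a)=\Lambda(aK)$. ∎

Applied to all dilates of $K$, the theorem expresses $a\mapsto\Lambda(aK)$ as a lower envelope of cylinder functions $\alpha\chi(a^2\varrho^2)$. Each of these is concave in $\log a$. The theorem therefore contains the B-theorem for dilates [6], which asserts that concavity for $\Lambda(aK)$.

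Inserting the envelope in (2.2) and minimizing over $a$ shows that $G_K$ is a lower envelope of functions
$$C_{\alpha,\varrho}(r)=\begin{cases}r,&r\le\varrho,\\[2pt]\varrho^\alpha\Big(\dfrac{r^2-\alpha\varrho^2}{1-\alpha}\Big)^{(1-\alpha)/2},&r\ge\varrho.\end{cases}$$
These are the limiting profiles of the cylinders $Z$. We do not claim that every such envelope occurs.

## 6. Examples and demonstrations

### 6.1. Cube

For $K=n^{-1/2}[-1,1]^n$ we have $\Lambda(aK)=\log\operatorname{erf}(a/\sqrt2)$, so the meridian does not depend on $n$. The integral in (4.1) is strictly convex in $\beta$. Its infimum is thus its value at $\beta=0$ exactly when $r^2$ is at least the mean of $|x|^2$ over $K$, which is $1/3$. The outline therefore first reaches its maximum height $\sqrt{2/(\pi e)}$ at distance $1/\sqrt3$ from the origin.

By Corollary 4.6, the exponential order of the budget at which NSMC finds the correct volume radius is
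$$N=(\pi e/6)^{n/2}\approx1.193^n.$$
At $n=100$ this is about $5\times10^7$, close to $n^4$. That is consistent with the crossover against Markov chain methods reported in [2].

### 6.2. Cylinder

For $\alpha=1/2$ and $\varrho=1$, the limiting profile satisfies $F^4=2r^2-1$ when $r\ge1$. Then $r^2-F^2=(F^2-1)^2/2$, so the outline is
$$g(t)=\sqrt{1+\sqrt2\,t}.$$
A round cylinder with half of its dimensions free has the same limiting profile as a truncated paraboloid of revolution.

### 6.3. A profile that no convex bodies have

Let $F(r)=\frac13\min\{r,(1+r)/2\}$. It is concave, as the Brunn–Minkowski inequality requires. It also passes Ehrhard's test. The corresponding limit of $\Lambda(aK_n)$ would be
$$\Lambda(a)=\max_{0<\rho\le1}\log\Big[aF(\rho/a)\,e^{(1-\rho^2)/2}\Big].$$
The factors $aF(\rho/a)$ and $e^{(1-\rho^2)/2}$ are concave in $(a,\rho)$ on this range, so $e^{\Lambda/2}$ is concave in $a$. Also $\Lambda\le-\log3<-1$, and $\sqrt{-2\log z}$ is convex and decreasing for $z\le e^{-1/2}$. Hence $\sqrt{-\Lambda}$ is convex.

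Nevertheless $F$ violates (3.3) for every $r>1$, so it is not a limiting profile of convex bodies.

### 6.4. Extents beyond those that carry the volume

Take a cylinder with a cone attached at one end,
$$K_n=\{(t,x'):-2\le t\le1,\ |x'|\le\min(1,1+t/2)\}.$$
Its limiting profile is $\min(r,1)$. For $r>1$, put $y=\lim r\,\mathbb P(R>r)^{1/n}$ and $t=\sqrt{r^2-y^2}$.

When $r<\sqrt2$ the cylinder dominates and $y=1$. When $\sqrt2<r<2$ only the cone contributes and $y=1-t/2$. These two segments lie on no common concave curve. The convexity in Theorem 3.1 thus cannot be extended to the whole tail.

## Appendix A. A body of revolution in the same dimension

We prove Theorem 3.2. The outline $g=g_K$ needs a small correction, because (3.1) has the exponent $n-1$ in place of $n$.

Put $\rho=\max_{x\in K}|x|$ and $r(t)=\sqrt{t^2+g(t)^2}$. Since $H_g(r)=G_K(r)<r$, the increasing function $r(t)$ takes every positive value. Define $T$ by $r(T)=\rho$, and set
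$$\kappa(t)=\big(g(t)/r(t)\big)^{1/(n-1)},\qquad\tilde g=\kappa g.$$
Then $r(t)\,\tilde g(t)^{n-1}=G_K(r(t))^n$. The function $\kappa$ is nonincreasing, because $g(t)/t$ is.

**Approximate monotonicity.** For $r\le r'\le\rho$, choose $z\in K$ with $|z|=r'$. The set $K\cap r'B$ contains $(1-\frac1n)(K\cap rB)+[0,z/n]$. The projection of $K\cap rB$ along $z$ has $(n-1)$-volume at least $|K\cap rB|/(2r)$. Hence
$$|K\cap rB|/r\le2en\,|K\cap r'B|/r'.$$
By Lemma 4.1,
$$\tilde g(t)^{n-1}\le8en^{3/2}\,\tilde g(t')^{n-1}\qquad(t\le t'\le T).\tag{A.1}$$

**Affine majorants.** For $t_0\in(0,T]$, let $a+bt$ be a supporting line of $g$ at $t_0$, so that $a,b\ge0$. Define $A$ by $A^{n-1}=8e^2n^{3/2}(n+1)$. We claim that
$$\tilde g(t)\le\ell_{t_0}(t):=A\,\kappa(t_0)(a+bt)\qquad(0<t\le T).$$

Let $t_1=\min\{t_0,a/(nb)\}$, with $t_1=t_0$ if $b=0$. If $t_1\le t<t_0$, then
$$g(t)/t\le(n+1)b\le(n+1)g(t_0)/t_0.$$
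The function $z/\sqrt{1+z^2}$ is increasing, concave and zero at zero, so this implies $\kappa(t)^{n-1}\le(n+1)\kappa(t_0)^{n-1}$. The same bound holds for $t\ge t_0$ by monotonicity. Thus
$$\tilde g(t)^{n-1}\le(n+1)\big(\kappa(t_0)(a+bt)\big)^{n-1}\qquad(t\ge t_1).$$
For $t<t_1$, combine this bound at $t_1$ with (A.1) and $a+bt_1\le(1+\frac1n)a$. The claim follows.

**The body.** The function $\hat g=\inf_{t_0}\ell_{t_0}$ is an outline, and $\hat g\ge\tilde g$ on $(0,T]$. Let $L$ be the body of revolution with outline $\hat g$ and length $\rho$, intersected with $\rho B$. Both $K$ and $L$ lie in $\rho B$, so it suffices to treat $r=r(t_0)$ with $t_0\le T$.

Evaluating at $t_0$ gives $H_{\hat g}(r)\ge\tilde g(t_0)$. Put $t_2=\sqrt{r^2-\tilde g(t_0)^2}\ge t_0$. For $t\ge t_2$ the circle of radius $r$ has height at most $\tilde g(t_0)$. For $t\le t_2$ we have $\hat g(t)\le\ell_{t_0}(t_2)$. Therefore
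$$H_{\hat g}(r)\le A\,\tilde g(t_0)\,t_2/t_0.$$
At $t_0$ we have $1-\kappa^2\le\frac1{n-1}\log(1+t_0^2/g^2)\le\frac{t_0^2}{(n-1)g^2}$, and so
$$\frac{t_2^2}{t_0^2}=1+(1-\kappa^2)\frac{g^2}{t_0^2}\le1+\frac1{n-1}.$$
Now (3.1) gives
$$\frac1nG_K(r)^n\le\frac{|L\cap rB|}{v_{n-1}}\le\sqrt e\,A^{n-1}G_K(r)^n.$$
The ratio $v_{n-1}/v_n$ lies between two absolute multiples of $\sqrt n$, and Lemma 4.1 completes the proof. ∎
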